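# Determining what bias-free diffusion models generate

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network without biases that receives the noise level as an extra input is positively homogeneous. Such networks are standard image denoisers and appear in the training theory of diffusion models. They cannot represent the true score at all noise levels, so guarantees that assume an accurate score do not describe them. This article determines what they generate when trained to optimality as denoisers. The answer is decided by the loss weighting, which has no effect on the optimum of an unconstrained model. Under the log-uniform weighting, the sampler is exactly the true reverse process started at a random time. It produces the exact law of the direction $X/\|X\|$, in every dimension and under moment conditions alone, while the norm follows a universal and incorrect law. No other weighting in a broad class is exact. A bell-shaped weighting multiplies the probability of each sharply emerging mode by the weight of the noise level at which that mode emerges. We also give a non-asymptotic error bound for the discretized sampler, nearly linear in the dimension, that contains no term for the distance to the true score.

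## 1 Introduction

Diffusion models generate data by running a learned denoiser through decreasing noise levels [8, 16]. One of their main design choices is the weight that the training loss gives to each level. Wang, He and Tao [18] studied such choices by analyzing training and sampling together. They argued that a bell-shaped weighting, like that of EDM [8], gives the best convergence rate for gradient descent.

Their network has no bias vectors, and its input is the noisy sample with the noise level appended. It therefore satisfies
$$F(cx,c\sigma)=cF(x,\sigma)\qquad(c>0).\tag{1}$$
This homogeneity enters their case for the bell shape, in the proof of [18, Proposition 1]. It is also built into practical denoisers on purpose [13], including the widely used DRUNet [19].

Property (1) ties the noise levels together. The network cannot fit each level separately, so the weighting changes the minimizer itself. We therefore ask: *what does a bias-free diffusion model generate, and which weighting makes the output correct?* We work with the variance exploding process of [18] and obtain the following results.

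- We show that a homogeneous network should predict the clean sample. If it predicts the score or the noise, the score error is of order at least $d$ whenever the initialization error is small (Proposition 1).
- For the log-uniform weighting of Song et al. [16], we identify the law of the whole sampling path. The direction of the output is exact (Theorem 1). As the maximal noise level grows, the norm vanishes with probability $1/e$ and diverges otherwise (Theorem 2).
- We give a full error bound for the discrete sampler in terms of the excess loss *within the homogeneous class* (Theorem 3).
- We prove that the log-uniform weighting is the only exact one in a broad class (Theorem 4), and we compute the distortion caused by bell-shaped weightings (Theorem 5).

Appendix A discusses the scope of these results, and the remaining appendices contain the proofs.

### 1.1 Related works

**Homogeneous denoisers.** Mohan et al. [13] found that removing biases helps denoisers generalize across noise levels. Levac et al. [12] use scale equivariance to train diffusion models from noisy data. They observe that no proper prior is homogeneous, and they exhibit special priors whose optimal denoisers are nearly equivariant. In contrast, we assume no scale invariance of the data and compute the output of the misspecified model.

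**Sampling without a clock.** After a change of variables, (1) makes the sampler time-homogeneous. Kadkhodaie et al. [6] justify noise-blind samplers when the intrinsic dimension is low, so that the noise level can be estimated. The closest works to our Theorem 1 are those of Christensen et al. [3] and Lee et al. [11]. The former reverse a diffusion from a random time and obtain a hitting rule for data on polar sets. The latter prove that autonomous flow matching is exact for targets on manifolds of codimension at least two. The underlying principles are classical: time reversal from random times [14] and matching of occupation measures [10]. We use the same principles. In our setting the data are reached at infinity, and no assumption on their geometry is needed.

**Weighting.** Lee et al. [11] and Zhou et al. [20] note, for other autonomous models, that changing the loss can break the balance between sources and sinks. Klinger et al. [9] show that the weight near the speciation time [2] governs when mode proportions are learned during training. Theorems 4 and 5 concern a bias that remains after training has converged. To our knowledge, they give the first formula for it and the first characterization of the weightings that avoid it.

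### 1.2 Notations

We write $\gamma$ for the standard Gaussian density, $\operatorname{dir}(x)=x/\|x\|$, and $W_1$ for the Wasserstein distance. Laws are identified with their densities. The relation $f\lesssim g$ hides a universal constant. Our $\sigma$ is the noise standard deviation, written $\bar\sigma$ in [18].

## 2 Basics of bias-free diffusion models

### 2.1 Forward and backward processes

Let $X\sim P$ in $\mathbb R^d$ and $\mathrm m_2^2=\mathbb E\|X\|^2$. We index noise levels logarithmically, by $\sigma_t=\sigma_{\max}e^{-t}$. Let $(\xi_t)_{t\in\mathbb R}$ be a stationary Ornstein–Uhlenbeck process with covariance $e^{-|t-s|}I$, independent of $X$. Set
$$U=X/\sigma_{\max},\qquad \Xi_t=e^tU+\xi_t,\qquad \nu_t=\operatorname{Law}(\Xi_t).$$
Then $\sigma_t\Xi_t=X+\sigma_t\xi_t$ is the variance exploding process, with increasing $t$ corresponding to denoising. Convexity of KL gives
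$$\mathrm{KL}(\nu_t|\gamma)\le \mathrm m_2^2/(2\sigma_t^2).\tag{2}$$
Given a score model $S$, the sampler is
$$dY_t=2\sigma_t^2S(Y_t,\sigma_t)\,dt+\sqrt2\,\sigma_t\,dB_t,\qquad t\ge0.$$
We write $Z_t=Y_t/\sigma_t$. The *ideal initialization* is $Z_0\sim\nu_0$, and the *Gaussian initialization* is $Z_0\sim\gamma$.

### 2.2 The training objective

For a total weighting $\beta\ge0$, the denoising objective is
$$\mathcal L_\beta=\int_{\mathbb R}\beta(t)\,\mathbb E\|\sigma_tS(\sigma_t\Xi_t,\sigma_t)+\xi_t\|^2\,dt.\tag{3}$$
The objective of [16] is log-uniform in $\sigma$. Without its lower cutoff on $\sigma$, it corresponds to the *flat weighting* $\beta=\mathbf 1_{[0,\infty)}$. The EDM objective [8], as rewritten in [18, Section 4.1.3], corresponds to
$$\beta_{\rm EDM}(t)\propto(1+4\sigma_t^2)\exp\big(-(\log\sigma_t+1.2)^2/2.88\big).$$

Let $F$ satisfy (1) and put $G=F(\cdot,1)$. There are three usual ways to turn $F$ into a score:
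$$S(x,\sigma)=\sigma^{k-2}F(x,\sigma),\quad\text{that is,}\quad \sigma S(x,\sigma)=\sigma^kG(x/\sigma).\tag{4}$$
The case $k=2$ is the direct parameterization of [18], and $k=1$ is noise prediction. In the case $k=0$, the map $x+F(x,\sigma)$ is a homogeneous denoiser.

The biases in [18] are described as absorbed. We take the network as it is written there, with input $(x,\sigma)$. Appending a further constant input would destroy (1).

## 3 Error analysis for bias-free diffusion models

We first select the parameterization and identify the trained model. We then describe its samples and add the errors from discretization and imperfect training.

### 3.1 Training

The bound of [18, Theorem 2] contains an initialization error $E_I=\mathrm m_2^2/\sigma_{\max}^2$ and a score error. In continuous time, the levels $t\in[0,1]$ contribute the following amount to the latter:
$$E_S=\int_0^1\mathbb E\|\sigma_tS(\sigma_t\Xi_t,\sigma_t)-\nabla\log\nu_t(\Xi_t)\|^2dt.$$

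**Proposition 1.** *Let $k\in\{1,2\}$ in (4). If $\mathrm m_2\le\sigma_{\max}/200$, then $E_S\ge d/1500$ for every $F$ satisfying (1).*

For these two parameterizations, no width, depth or amount of training makes both $E_I$ and $E_S$ small. **From now on we take $k=0$.** The sampler becomes
$$dZ_t=\big(Z_t+2G(Z_t)\big)dt+\sqrt2\,dB_t.\tag{5}$$

**The trained model.** Define $\bar\nu=\int\beta(t)\nu_t\,dt$. Since $\nabla\nu_t(z)=-\mathbb E[\xi_t|\Xi_t=z]\,\nu_t(z)$, expanding the square in (3) gives
$$\mathcal L_\beta(G)=\int\|G-G_\beta\|^2\,\bar\nu\,dz+\text{const},\qquad G_\beta=\nabla\log\bar\nu.\tag{6}$$
When $\beta$ has infinite mass, (6) holds for the loss restricted to inputs $\Xi_t$ in any ball. In that case $G_\beta$ is also the pointwise limit of the minimizers as the lower cutoff on $\sigma$ is removed.

The last input of $F(z,1)$ supplies biases to the first layer. Wide bias-free ReLU networks therefore approach the minimum of (6) whenever $\beta$ has finite mass [5].

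### 3.2 Sampling

**Assumption 1.** $\mathrm m_2<\infty$ and $\mathbb E\big|\log\|X\|\big|<\infty$.

This is much weaker than the data scaling $\|X\|=\Theta(\sqrt d)$ used for training in [18].

**Theorem 1 (Exact directions).** *Under Assumption 1, let $\beta$ be flat, $G=G_\beta$ and $V=\nu_0/\bar\nu$. The formula*
$$\mathbb P(A\le a\mid X,\xi)=\exp\Big(-\int_a^\infty V(\Xi_t)\,dt\Big)\tag{7}$$
*defines a finite random time $A$. With the ideal initialization, the solution of (5) has the same law as $(\Xi_{A+s})_{s\ge0}$. In particular, $Y_\infty=\lim_{t\to\infty}Y_t$ exists almost surely, and*
$$Y_\infty\overset{d}{=}e^AX,\qquad \operatorname{dir}(Y_\infty)\overset d=\operatorname{dir}(X).$$
*With the Gaussian initialization, $Y_\infty$ exists and is nonzero almost surely, and*
$$\mathrm{KL}\big(\operatorname{Law}(\operatorname{dir}X)\,\big|\,\operatorname{Law}(\operatorname{dir}Y_\infty)\big)\le \frac{\mathrm m_2^2}{2\sigma_{\max}^2}.$$

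The entire effect of the misspecification is thus a random shift of the clock. The next result shows that this shift is large.

**Theorem 2 (Universal law of the norm).** *In the setting of Theorem 1, fix $P$ and let $\sigma_{\max}\to\infty$. With either initialization,*
$$\frac{\log\|Y_\infty\|}{\log\sigma_{\max}}\ \Longrightarrow\ 1-\mathcal E,\qquad \mathcal E\sim\operatorname{Exp}(1).$$

In this limit the direction becomes exact, while the total variation distance between $\operatorname{Law}(Y_\infty)$ and $P$ tends to one. Theorem 1 therefore cannot be obtained by showing that the sampler is close to the true reverse process.

**Remark 1 (Recovering the whole distribution).** For data on a sphere, it suffices to rescale the output. For any $P$ with $\mathrm m_2<\infty$, one can train on $(X,1)\in\mathbb R^{d+1}$, adding noise to all coordinates, and divide the output by its last coordinate. By Theorem 1, the resulting law $Q$ satisfies $\mathrm{KL}(P|Q)\le(\mathrm m_2^2+1)/(2\sigma_{\max}^2)$.

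**Main technical step.** For a general weighting, Lemma 1 in Appendix C writes the sampler as a weighted mixture of time shifts of the true process $\Xi$. For the flat weighting, the weights integrate to one along *each path*, so the law of $X$ is unchanged. For other weightings they need not, and the same lemma gives the resulting distortion.

### 3.3 Full error analysis

We now use the exponential schedule with $N\ge2$ steps of size $\eta\le1$. Set $\Lambda=N\eta=\log(\sigma_{\max}/\sigma_{\min})$ and assume $\Lambda\ge1$. The flat objective and its excess are
$$\mathcal L_N(G)=\eta\sum_{j=0}^{N-1}\mathbb E\|G(\Xi_{j\eta})+\xi_{j\eta}\|^2,\qquad \epsilon_G=\mathcal L_N(G)-\inf_{G'}\mathcal L_N(G').$$
The infimum runs over homogeneous models only. With $\alpha=1-e^{-2\eta}$, the generation algorithm of [18] reads
$$Z_{j+1}=e^\eta\big(Z_j+\alpha G(Z_j)+\sqrt\alpha\,g_j\big),\qquad Z_0,g_0,g_1,\ldots\ \text{i.i.d.}\sim\gamma.\tag{8}$$
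Because the clock is random, we change the stopping rule. We stop at the first $j$ with $\|Z_j\|\ge r$, or at a cap $J\ge N$ if that comes first. The output is $\hat\theta=\operatorname{dir}(Z_j)$.

**Theorem 3.** *Suppose $\mathrm m_2<\infty$ and $X\ne0$ almost surely. For every measurable $G$ and every $r>0$,*
$$W_1\big(\operatorname{Law}(\operatorname{dir}X),\operatorname{Law}(\hat\theta)\big)\lesssim\sqrt{\frac{\mathrm m_2^2}{\sigma_{\max}^2}+\frac{(d+\log N)\Lambda^2}{N}+\epsilon_G}\;+\frac{\sqrt{d+\log J}}{r}+\mathbb P(\|X\|<2r\sigma_{\min})+\frac NJ.$$

The three terms under the first root are the initialization, discretization and training errors. The other three come from stopping. Unlike [18, Theorem 3], the bound has no term for the distance from the model class to the true score.

For example, suppose $\|X\|\ge r_0$ and $\epsilon_G\le\varepsilon^2$. Choose
$$\sigma_{\max}=\mathrm m_2/\varepsilon,\qquad J=\lceil N/\varepsilon\rceil,\qquad r=\sqrt{d+\log J}/\varepsilon,\qquad \sigma_{\min}=r_0/(2r).$$
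Then $N=\tilde O(d/\varepsilon^2)$ gives error $O(\varepsilon)$, with $O(N)$ steps in expectation. This is the dimension dependence that [1, 18] obtain with an accurate score.

## 4 Choice of total weighting and its relation to existing designs

We show that the flat weighting is necessary for Theorem 1, and then compute the effect of a bell shape.

### 4.1 Only the flat weighting is exact

Call $\beta$ *admissible* if it vanishes for $t<0$, is positive and continuous on $[0,\infty)$, and satisfies $|\log\beta(t)|\le Ce^t$ there for some $C$. This includes all powers of $\sigma$ and the EDM weighting, each cut off at $\sigma_{\max}$.

Call $\beta$ *exact for $P$* if (5), with $G=G_\beta$ and the ideal initialization, does not explode and satisfies $\operatorname{dir}(Y_t)\Rightarrow\operatorname{dir}(X)$.

**Theorem 4.** *Let $d\ge1$ and let $\beta$ be admissible. Then $\beta$ is exact for all two-point laws on $\mathbb R^d\setminus\{0\}$ if and only if it is constant on $[0,\infty)$.*

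*More precisely, fix $t_*>0$ and let*
$$P_\ell=(1-\epsilon)\,\delta_{-\sigma_{\max}e_1}+\epsilon\,\delta_{\ell\sigma_{t_*}e_1},\qquad\epsilon=e^{-\ell^2/2}/\sqrt{2\pi}.$$
*Let $Q_\ell$ be the probability that $Z_t\cdot e_1\to+\infty$ under the ideal initialization. Then*
$$\lim_{\ell\to\infty}Q_\ell/\epsilon=\beta(t_*)/\beta(0).$$

Here $t_*$ is the time at which the rare atom becomes distinguishable from the Gaussian tail of the common one. Its probability is multiplied by the relative weight of that single noise level.

### 4.2 Bell-shaped weighting: our theory and EDM

In high dimension the same distortion affects modes of constant mass. Consider a sequence of finite mixtures $P=\sum_cw_cP_c$ with fixed weights $w_c>0$ and possibly growing dimension. Let $\nu_{c,t}$ be the law of $\Xi_t$ when $X\sim P_c$.

**Assumption 2 (Sharp emergence).** There are fixed times $t_c>0$, and sets $E\subset\mathbb R^d$ and functions $\hat t:\mathbb R^d\to\mathbb R$ varying along the sequence, such that:

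1. for $t<t_c$, $\mathrm{TV}(\nu_{c,t},\gamma)\to0$;
2. $\gamma(E)\to1$;
3. for $t>t_c$, $\nu_{c,t}(E)\to0$ and $\hat t\to t$ in $\nu_{c,t}$-probability.

Mode $c$ looks like pure noise before time $t_c$. After $t_c$ it can be detected and its amplitude can be estimated. Since $t_c>0$, the Gaussian initialization is asymptotically exact, and a sampler with the true score is asymptotically correct.

**Theorem 5 (Reweighting law).** *Let $\beta$ be positive and $C^1$ on $\mathbb R$, with $\beta,\beta'\in L^1$. Under Assumption 2, define*
$$\tilde w_c=\frac{w_c\,\beta(t_c)}{\sum_bw_b\,\beta(t_b)},\qquad \lambda=\frac{\sum_cw_c\,\beta(t_c)}{\sum_cw_c\int_{-\infty}^{t_c}\beta}.$$
*Run (5) with $G=G_\beta$ and the Gaussian initialization. For every fixed $T>0$,*
$$\mathrm{TV}\Big(\operatorname{Law}(Z_T),\ e^{-\lambda T}\gamma+\sum_c\tilde w_c\int_0^T\lambda e^{-\lambda s}\,\nu_{c,\,t_c+T-s}\,ds\Big)\to0.$$

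The output is distributed as if the sampler waited in pure noise for an exponential time $s$ and then produced mode $c$, rescaled by $e^{t_c-s}$. The mode is chosen with probability proportional to $w_c\beta(t_c)$ instead of $w_c$. The theorem applies to $\beta_{\rm EDM}$ and to the following categorical data.

**Proposition 2 (One-hot data).** *Fix $\sigma_{\max}$ and times $t_c>0$. Partition the coordinates into blocks $\mathcal I_c$ of sizes $\lceil\exp(\ell^2/(2\sigma_{t_c}^2))\rceil$, and let $P_c$ be uniform on $\{\ell e_i:i\in\mathcal I_c\}$. Then Assumption 2 holds as $\ell\to\infty$.*

These data lie on a sphere and the modes occupy disjoint coordinates, so rescaling the output cannot undo the distortion. Under $\beta_{\rm EDM}$, two equally likely modes that emerge at $\sigma=5$ and $\sigma=0.05$ are generated in a ratio of about $20:1$.

Every weighting in Theorem 5 tends to zero as $t\to\infty$. For each of them, there are therefore data on a sphere for which a mode of mass $0.99$ is generated with probability below $0.01$, even after perfect training. The flat weighting gives the same data the correct directions.

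# Appendix

## A Conclusions and limitations

**Conclusions.** For a bias-free denoiser, the weighting determines the generated distribution. The flat weighting gives exact directions and a random norm, while a bell-shaped weighting changes the proportions of the modes. Any gain in training speed from the bell shape has to be weighed against this bias.

**Limitations.** We analyze population minimizers and the population excess loss, not gradient descent on a finite sample. Proposition 1 bounds the score error for $k=1,2$ but does not identify the samples in those cases. Theorem 5 is asymptotic and requires sharp emergence. We treat only the stochastic sampler. Networks with noise embeddings, including EDM's own, do not satisfy (1) and are outside our scope.

## B Proof for training

**Proof of Proposition 1.** Let $\delta=\mathrm m_2/\sigma_{\max}$ and $t\in[0,1]$. We have $\nabla\log\nu_t(z)+z=\mathbb E[e^tU|\Xi_t=z]$, whose mean square is at most $e^2\delta^2$. Hence
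$$E_S\ge\frac12\int_0^1\!\!\int\|\sigma_t^kG(z)+z\|^2\nu_t(z)\,dz\,dt-e^2\delta^2.$$
Pair the times $t$ and $t+\frac12$. With $\kappa=e^{-k/2}$, every vector $g$ satisfies
$$\|g+z\|^2+\|\kappa g+z\|^2\ge\frac{(1-\kappa)^2}{1+\kappa^2}\|z\|^2\ge\frac{\|z\|^2}{10}.$$
By (2) and Pinsker's inequality, $\mathrm{TV}(\nu_t,\gamma)\le e\delta/2$. By the Paley–Zygmund inequality, $\gamma(\|z\|^2\ge d/2)\ge1/12$. So $\min(\nu_t,\nu_{t+1/2})$ gives this set mass at least $1/12-e\delta$. Therefore
$$E_S\ge\frac d{80}\Big(\frac1{12}-e\delta\Big)-e^2\delta^2\ge\frac d{1500}.\qquad\square$$

## C Proofs for sampling

### C.1 The sampler as a mixture of time shifts

Let $\mathcal A=\Delta-z\cdot\nabla$ be the generator of $\xi$, and set
$$h_t(z)=\frac{\nu_t(z)}{\gamma(z)}=\mathbb E\exp\big(e^tU\cdot z-\tfrac12e^{2t}\|U\|^2\big),\qquad h=\frac{\bar\nu}{\gamma},\qquad V=\frac{\mathcal Ah}{h}.$$
We consider two cases: $\beta$ is flat and Assumption 1 holds, or $\beta$ is as in Theorem 5.

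In both cases $h$ is smooth and can be differentiated under the integral. This follows from $e^{v\cdot z-\|v\|^2/2}\le e^{\|z\|^2-\|v\|^2/4}$ and, in the flat case, from
$$\int_0^\infty(1+\|e^tU\|^p)\,e^{-\|e^tU\|^2/4}dt\le C_p+\log_+(1/\|U\|)\qquad(p\ge1).$$

Direct differentiation gives $\mathcal Ah_t=-\partial_th_t$. We integrate this identity against $\beta$ by parts. In the flat case $h_t(z)\to0$ as $t\to\infty$, because $U\ne0$. In the other case $h_t(z)\le e^{\|z\|^2/2}$ and $\beta(\pm\infty)=0$. Thus
$$\mathcal Ah=h_0\quad\text{(flat case)},\qquad \mathcal Ah=\int\beta'(t)h_t\,dt\quad\text{(Theorem 5)}.\tag{9}$$
In the flat case $V=\nu_0/\bar\nu$, as in Theorem 1.

**Lemma 1.** *Let $Z$ solve (5) with $G=G_\beta$ and initial density $q$, up to its explosion time $\zeta$. For every measurable functional $\Psi\ge0$ of the path on $[0,T]$,*
$$\mathbb E[\Psi(Z);T<\zeta]=\int_{\mathbb R}\mathbb E\big[\Psi(\Xi_{a+\cdot})\,\rho_a\big]\,da,\qquad \rho_a=\beta(a+T)\frac{q(\Xi_a)}{\bar\nu(\Xi_a)}\exp\Big(-\int_a^{a+T}V(\Xi_t)dt\Big).$$

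*Proof.* The drift of $Z$ is $-z+2\nabla\log h(z)$, which is smooth. By Itô's formula,
$$M_T=\frac{h(\xi_T)}{h(\xi_0)}\exp\Big(-\int_0^TV(\xi_s)ds\Big)$$
is the stochastic exponential of $\sqrt2\int\nabla\log h(\xi_s)\cdot dB_s$, where $B$ drives $\xi$. Apply Girsanov's theorem up to the exit time of a ball and let the radius grow. Monotone convergence gives
$$\mathbb E[\Psi(Z);T<\zeta]=\mathbb E\big[\Psi(\xi)\,(q/\gamma)(\xi_0)\,M_T\big].$$

Now write $h(\xi_T)=\int\beta(a+T)h_{a+T}(\xi_T)\,da$. Weighting the Gaussian process $\xi$ by $\exp(v\cdot\xi_T-\|v\|^2/2)$ adds the mean $e^{s-T}v$ at each time $s\le T$. With $v=e^{a+T}U$, the resulting process is $e^{a+s}U+\xi_s$. By stationarity it has the law of $\Xi_{a+\cdot}$. Tonelli's theorem completes the proof. $\square$

### C.2 Proof of Theorem 1

The function $V=\nu_0/\bar\nu$ is positive and continuous, and
$$\mathbb E\int_0^\infty V(\Xi_t)\,dt=\int V\bar\nu=1.\tag{10}$$
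So the integral in (7) is almost surely finite for all $a$, and it tends to zero as $a\to\infty$.

By ergodicity, $\xi$ spends infinite time in the unit ball during $(-\infty,0]$. At those times $\|\Xi_t\|\le\|U\|+1$, and $V$ is bounded below on that ball. So the integral tends to infinity as $a\to-\infty$. Hence $A$ is finite, with conditional density $V(\Xi_a)\exp(-\int_a^\infty V(\Xi_t)dt)$.

Let $\Psi\ge0$ depend on the path on $[0,T_0]$, and let $T\ge T_0$. Lemma 1 with $q=\nu_0$ gives
$$\begin{aligned}\mathbb E[\Psi(Z);T_0<\zeta]&\ge\mathbb E[\Psi(Z);T<\zeta]\\&=\int_{-T}^\infty\mathbb E\Big[\Psi(\Xi_{a+\cdot})V(\Xi_a)e^{-\int_a^{a+T}V(\Xi_t)dt}\Big]da\\&\ge\mathbb E[\Psi(\Xi_{A+\cdot});A\ge-T].\end{aligned}$$
Let $T\to\infty$. A sub-probability measure that dominates a probability measure is equal to it. Since $T_0$ is arbitrary, $\zeta=\infty$ almost surely and $Z\overset d=\Xi_{A+\cdot}$. Moreover,
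$$\sigma_s\Xi_{A+s}=e^AX+\sigma_s\xi_{A+s}\to e^AX,$$
because $e^{-t}\xi_t\to0$ almost surely.

The measures $\nu_0$ and $\gamma$ are equivalent, so the almost sure statements also hold under the Gaussian initialization. The KL bound follows from (2) and data processing. $\square$

### C.3 Proof of Theorem 2

By (2), it suffices to treat the ideal initialization. Put $H=\log\sigma_{\max}$. Since $\log\|e^AX\|=A+\log\|X\|$, formula (7) reduces the theorem to
$$\int_{xH}^\infty V(\Xi_t)\,dt\to1-x\quad\text{in probability, for each }x<1.\tag{11}$$

**Step 1: estimates on $V$.** Fix $y\in(0,1)$. Let $t\le yH$ and $\|z\|\le H^{1/4}$, and put $v=e^tU$. The quantity $e^{v\cdot z-\|v\|^2/2}$ is uniformly $1+o(1)$ when $\|v\|\le1/H$, and it never exceeds $e^{\sqrt H/2}$. Also
$$\mathbb P(\|v\|>1/H)\le \mathrm m_2^2H^2e^{-2(1-y)H}.$$
So $h_t(z)\to1$ uniformly in this range. As $y$ is arbitrary, $HV=Hh_0/h\le1+o(1)$ uniformly on $\|z\|\le H^{1/4}$.

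Next, $\int_{yH}^Hh_t(z)\,dt\le(1-y)He^{\|z\|^2/2}$. The function $\int_H^\infty h_t\,dt$ is locally bounded and does not depend on $H$. Hence $h/H\to1$ and $HV\to1$ uniformly on compact sets.

**Step 2: integration along the path.** Fix $\max(x,0)<y<1$. A union bound over unit intervals gives $\sup_{[xH,yH]}\|\Xi_t\|=O_{\mathbb P}(\sqrt{\log H})$. The variables $\Xi_t$ with $t\le yH$ are also uniformly tight. Step 1 and bounded convergence give
$$\int_{xH}^{yH}V(\Xi_t)\,dt\to y-x\quad\text{in probability}.$$
The case $x=0$, together with (10) and Fatou's lemma, shows that
$$\limsup\ \mathbb E\int_{yH}^\infty V(\Xi_t)\,dt\le1-y.$$
Letting $y\uparrow1$ proves (11). $\square$

## D Proof of the full error bound

**Proof of Theorem 3.** In this section $\Xi_j,\xi_j,\nu_j$ denote the values at time $j\eta$. Put
$$\mu_-=\sum_{j=0}^{N-1}\nu_j,\qquad\mu_+=\sum_{j=1}^N\nu_j,\qquad\mu=\mu_-+\nu_N=\mu_++\nu_0,\qquad\omega=\nu_0/\mu.$$

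**Step 1: a reference path.** Read in decreasing $j$, the sequence $(\Xi_j)_{j\le N}$ is a Markov chain with transition density $K(z',\cdot)=\mathcal N(e^{-\eta}z',\alpha I)$. In particular $\mu_+K=\mu_-$. Therefore
$$R(z,z')=\mu_+(z')K(z',z)/\mu_-(z)$$
is a transition density, and $\mu_-R=\mu_+$.

Given $(X,\xi)$, mark each integer $j\le N$ independently with probability $\omega(\Xi_j)$. Let $A$ be the largest marked integer. On $\{N-A=n\}$, the path $(\Xi_A,\ldots,\Xi_N)$ has density
$$\nu_N(z_n)\prod_{i=1}^n\Big[\frac{\mu_+}{\mu}(z_i)K(z_i,z_{i-1})\Big]\frac{\nu_0}{\mu}(z_0)=\nu_0(z_0)\prod_{i=0}^{n-1}\Big[\frac{\mu_-}{\mu}(z_i)R(z_i,z_{i+1})\Big]\frac{\nu_N}{\mu}(z_n).$$
The right side describes a chain that starts from $\nu_0$, is killed at $z$ with probability $\nu_N(z)/\mu(z)$, and otherwise moves by $R$.

Since $\mu=\nu_0+\mu_-R$, induction shows that the expected occupation measure of the first $n$ states of this chain is at most $\mu$. The states from which it moves thus have expected occupation measure at most $\mu_-$, whose mass is $N$. So the chain is killed almost surely, and the displayed densities have total mass one. Consequently $A$ is finite and $\mathbb E(N-A)\le N$.

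Let $\hat R$ be the kernel of (8). For the analysis only, kill (8) by the same rule. By the chain rule, the KL divergence from the reference path to the killed sampler is at most
$$\mathcal K=\mathrm{KL}(\nu_0|\gamma)+\int\mathrm{KL}\big(R(z,\cdot)\,|\,\hat R(z,\cdot)\big)\,\mu_-(z)\,dz.\tag{12}$$

**Step 2: the one-step error.** We use a standard entropy computation, in the spirit of [15]. Let $I(f)=\int\|\nabla f\|^2/f$ and
$$f_s=\sum_{j=0}^{N-1}\operatorname{Law}(e^{j\eta}U)*\mathcal N(0,sI).$$
Then $I(f_1)=I(\mu_-)$ and $I(f_{1-\alpha})=e^{2\eta}I(\mu_+)$. Along Gaussian smoothing, Fisher information is nonincreasing, and the derivative of the entropy is half the Fisher information [17].

Draw $(Z,Z')$ from $\mu_-(z)R(z,z')/N$ and put $\tilde Z=e^{-\eta}Z'$. Then $\tilde Z\sim f_{1-\alpha}/N$, and $Z-\tilde Z\sim\mathcal N(0,\alpha I)$ is independent of $\tilde Z$. The conditional entropy of $\tilde Z$ given $Z$ is therefore
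$$\frac d2\log(2\pi e\alpha)-\frac1{2N}\int_{1-\alpha}^1I(f_s)\,ds.$$
By Tweedie's formula, $\mathbb E[\tilde Z-Z|Z]=\alpha\nabla\log\mu_-(Z)$. So the cross-entropy against $\mathcal N(Z+\alpha G(Z),\alpha I)$ equals
$$\frac d2\log(2\pi e\alpha)-\frac\alpha{2N}I(\mu_-)+\frac\alpha{2N}\int\|G-\nabla\log\mu_-\|^2\mu_-.$$
Subtract the entropy from the cross-entropy and multiply by $N$. By $\alpha\le2\eta$ and the discrete version of (6), the integral in (12) is at most
$$\eta\big(e^{2\eta}I(\mu_+)-I(\mu_-)\big)+\epsilon_G.\tag{13}$$

**Step 3: comparing the Fisher informations.** For positive $f$ and $g$,
$$I(f)+I(g)-I(f+g)=\int\frac{fg}{f+g}\|\nabla\log f-\nabla\log g\|^2\ge0.$$
Each $I(\nu_j)$ is at most $d$. Hence $I(\mu_+)\le Nd$ and $I(\mu)\le I(\mu_-)+d$. Taking $f=\mu_+$ and $g=\nu_0$ also gives
$$I(\mu_+)\le I(\mu)+d+2\int\omega\,\|\nabla\log\mu_+\|^2\mu_+.$$

The vector $-\nabla\log\mu_+$ is the conditional mean of the noise under the mixture $\mu_+$. By Jensen's inequality, the last integral is at most $\sum_{j=1}^N\mathbb E[\omega(\Xi_j)\|\xi_j\|^2]$. Set $b=2d+4\log N$. Since $\omega\le1$ and $\int\omega\mu_+\le1$, this sum is at most
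$$b+N\,\mathbb E(\|\xi_0\|^2-b)_+\le b+4N\,2^{d/2}e^{-b/4}\le b+4.$$
Thus $I(\mu_+)-I(\mu_-)\lesssim d+\log N$. Together with (2), (12) and (13), this gives
$$\mathcal K\lesssim\frac{\mathrm m_2^2}{\sigma_{\max}^2}+\frac{(d+\log N)\Lambda^2}N+\epsilon_G.$$

**Step 4: stopping.** By Pinsker's inequality, the killed sampler and the reference path can be coupled to agree with probability at least $1-\sqrt{\mathcal K/2}$. Markov's inequality gives
$$\mathbb P(N-A>J)\le\frac NJ,\qquad \mathbb P(\|\Xi_N\|<r)\le\mathbb P(\|X\|<2r\sigma_{\min})+\frac{\sqrt d}r.$$
Outside these three bad events, the sampler stops no later than the killing time. It stops at a point $\Xi_j$ with $N-J\le j\le N$ and $\|\Xi_j\|\ge r$. At that point,
$$\|\operatorname{dir}(\Xi_j)-\operatorname{dir}(X)\|\le2\|\xi_j\|/r.$$
Finally, $\mathbb E\max_{N-J\le j\le N}\|\xi_j\|\lesssim\sqrt{d+\log J}$, and the error on the bad events is at most $2$. This proves the bound.

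The same coupling bounds the expected number of steps by $N+J\,\mathbb P(\text{bad events})$, which gives the claim made after the theorem. $\square$

## E Proofs for Section 4

### E.1 Proof of Theorem 4

A constant weighting is exact by Theorem 1. For $P_\ell$, the function $h$ depends only on the first coordinate. That coordinate evolves autonomously, so we may take $d=1$. Below, the constants $c,C$ may depend on $\beta$ and $t_*$, and $\ell$ is large.

**Step 1: an exact formula.** The diffusion has generator $f''+(-y+2h'/h)f'$. Its scale density is therefore proportional to $s=\gamma/\bar\nu^2$. Step 3 shows that $D=\int s<\infty$. By [7, Proposition 5.5.22], the process started at $z$ tends to $+\infty$ with probability $D^{-1}\int_{-\infty}^zs$, and otherwise to $-\infty$. Here limits are taken at the explosion time if it is finite.

Write $\bar\Phi$ for the Gaussian upper tail. Averaging over $\nu_0$ gives
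$$Q_\ell=\frac{1-\epsilon}D\int\bar\Phi(y+1)s(y)\,dy+\frac\epsilon D\int\bar\Phi(y-\ell e^{-t_*})s(y)\,dy.\tag{14}$$

**Step 2: estimates on $\bar\nu$.** We have $\bar\nu=(1-\epsilon)f_-+\epsilon f_+$, where
$$f_-(y)=\int_1^\infty\beta(\log u)\gamma(y+u)\frac{du}u,\qquad f_+(y)=\int_{\ell e^{-t_*}}^\infty\beta\big(t_*+\log\tfrac u\ell\big)\gamma(y-u)\frac{du}u.$$
By admissibility, the weight in $f_-$ lies between $e^{-Cu}$ and $e^{Cu}$, and the weight in $f_+$ lies between $e^{-Cu/\ell}$ and $e^{Cu/\ell}$. Substitute $u=1+x/y$ in $f_-$ and $u=y+x$ in $f_+$. Dominated convergence gives
$$f_-(y)\sim\beta(0)\frac{\gamma(y+1)}y\quad(y\to\infty),\qquad f_+(y)\sim\frac{\beta(t_*)}\ell\quad(y=\ell+O(1)).\tag{15}$$

Put $y_*=\ell-1$. We will use three lower bounds:

- For $y\ge1$, $f_-(y)\ge c\gamma(y+1)/y$, by (15) and continuity.
- For $y\le1$, $f_-(y)\ge ce^{-C|y|}$, by restricting to $u\in[|y|+1,|y|+2]$.
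- For $y\ge y_*$, $f_+(y)\ge c\ell^{-1}e^{-Cy/\ell}$, by restricting to $u\in[y,y+1]$.

**Step 3: the denominator.** The second bound gives $\int_{-\infty}^1s=O(1)$. For $y\ge1$, write $y=y_*+v/\ell$ and recall that $\epsilon=\gamma(\ell)$. For fixed $v$, (15) gives
$$\frac{\epsilon^2s(y)}{\ell^2\gamma(y_*)}\to\frac{e^{-v}}{(\beta(0)e^{-v}+\beta(t_*))^2}.$$
The left side is at most $Ce^{-|v|/2}$. For $v\le0$ this follows from the first bound and $\gamma(y)/\gamma(y+1)^2\propto e^{y^2/2+2y}$. For $v\ge0$ it follows from the third bound and $\gamma(y)\le\gamma(y_*)e^{-y_*v/\ell}$.

The limit integrates to $1/(\beta(0)\beta(t_*))$, and $\gamma(y_*)=\epsilon e^{\ell-1/2}$. Hence
$$D\sim\frac{\ell e^{\ell-1/2}}{\epsilon\,\beta(0)\beta(t_*)}.\tag{16}$$
The same estimates show that $s/D$ has mass $1-o(1)$ on $[\ell-2,\infty)$. Since $t_*>0$, the second term of (14) is $o(\epsilon)$.

**Step 4: the numerator.** In the first integral of (14), the range $y\le1$ contributes $O(1)$. The range $y\ge y_*$ contributes at most $\bar\Phi(\ell)D\le\epsilon D/\ell$. Both are $o(\epsilon D)$.

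On $[1,y_*]$, write $y=y_*-x$. For fixed $x>0$, (15) gives $\epsilon f_+(y)/f_-(y)\to0$, and therefore
$$\frac{\bar\Phi(y+1)s(y)}{\ell e^{\ell-1/2}}\to\frac{e^{-x}}{\beta(0)^2}.$$
By the first bound in Step 2, the left side is at most $Ce^{-x}$. So the integral is asymptotic to $\ell e^{\ell-1/2}/\beta(0)^2$. Dividing by (16) gives $Q_\ell\sim\epsilon\beta(t_*)/\beta(0)$.

If $\beta$ is exact for every $P_\ell$, then $Q_\ell=\epsilon$. Hence $\beta(t_*)=\beta(0)$ for every $t_*>0$. $\square$

### E.2 Proof of Theorem 5

Normalize $\int\beta=1$, which does not change $G_\beta$. Put $M=\sum_cw_c\int_{-\infty}^{t_c}\beta$ and $\varphi=\beta'/\beta$.

**Step 1: before emergence.** By Assumption 2 and dominated convergence,
$$\int_E|h-M|\,\gamma\le\sum_cw_c\Big(\int_{-\infty}^{t_c}\beta(t)\|\nu_{c,t}-\gamma\|_{L^1}\,dt+\int_{t_c}^\infty\beta(t)\,\nu_{c,t}(E)\,dt\Big)\to0.$$
By (9), the same argument with $\beta'$ in place of $\beta$ gives $\int_E|\mathcal Ah-\lambda M|\gamma\to0$. Consequently
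$$h\to M\ \text{in $\gamma$-probability},\qquad\int_E|V-\lambda|\,\bar\nu\to0.\tag{17}$$

**Step 2: after emergence.** Draw $(c,t,z)$ from the density $w_c\beta(t)\nu_{c,t}(z)$. By (9), $V(z)=\mathbb E[\varphi(t)|z]$. The events $\{z\in E\}$ and $\{t<t_c\}$ differ by an event of probability $o(1)$.

For any bounded continuous $\varphi_0$, the conditional Jensen inequality and the consistency of $\hat t$ give
$$\mathbb E\big[|V(z)-\varphi(t)|;z\notin E\big]\le2\,\mathbb E\big[|\varphi(t)-\varphi_0(\hat t(z))|;z\notin E\big]\le2\,\mathbb E|\varphi(t)-\varphi_0(t)|+o(1).$$
The variable $\varphi(t)$ is integrable and the law of $t$ is fixed. The first term on the right can thus be made arbitrarily small.

Define $v_c(t)=\lambda$ for $t<t_c$ and $v_c(t)=\varphi(t)$ for $t\ge t_c$. Together with (17), the last display yields $\mathbb E|V(z)-v_c(t)|\to0$. The weighting is bounded below on compact intervals. So for every $a$ and $c$, with $X\sim P_c$,
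$$\int_a^{a+T}V(\Xi_t)\,dt\to\int_a^{a+T}v_c(t)\,dt\quad\text{in }L^1.\tag{18}$$

**Step 3: the limiting weights.** Apply Lemma 1 with $q=\gamma$, so that $q/\bar\nu=1/h$, and condition on the mode $c$. For $a<t_c$, (17) and Assumption 2 give $h(\Xi_a)\to M$ in probability. By (18), $\rho_a$ converges in probability to
$$r_c(a)=\begin{cases}M^{-1}\beta(a+T)e^{-\lambda T},&a\le t_c-T,\\ M^{-1}\beta(t_c)e^{-\lambda(t_c-a)},&t_c-T<a<t_c.\end{cases}$$
Set $r_c(a)=0$ for $a\ge t_c$. These limits have total mass
$$\sum_cw_c\int r_c(a)\,da=e^{-\lambda T}+(1-e^{-\lambda T})=1.$$

Dominated convergence gives $\sum_cw_c\int\mathbb E_c\min(\rho_a,r_c(a))\,da\to1$. By Lemma 1, the weights $\rho_a$ have total mass at most one. Therefore
$$\sum_cw_c\int\mathbb E_c|\rho_a-r_c(a)|\,da\to0.$$
It follows that $\operatorname{Law}(Z_T)$ is within $o(1)$ in total variation of $\sum_cw_c\int r_c(a)\nu_{c,a+T}\,da$. For $a+T<t_c$, Assumption 2 lets us replace $\nu_{c,a+T}$ by $\gamma$. On the remaining range, substitute $s=t_c-a$ and use $w_c\beta(t_c)/M=\lambda\tilde w_c$. $\square$

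### E.3 Proof of Proposition 2

The threshold is the classical one of the random energy model [4], and we include the short verification. Put $n=|\mathcal I_c|$ and $u=\ell/\sigma_t$. Then
$$\frac{\nu_{c,t}}\gamma(z)=\frac1n\sum_{i\in\mathcal I_c}e^{uz_i-u^2/2}.$$

Suppose $t<t_c$, and keep only the terms with $z_i\le u+\sqrt u$. Under $\gamma$, the discarded part has mean $\bar\Phi(\sqrt u)\to0$. The retained part has variance at most $n^{-1}e^{u^2/2+u^{3/2}}$, which tends to zero because $\sigma_t>\sigma_{t_c}$. So the ratio tends to $1$ in $L^1(\gamma)$. This is condition 1.

Let $E$ be the set where $z_i\le\ell/\sigma_{t_c}$ for all $c$ and all $i\in\mathcal I_c$. A union bound gives $\gamma(E^{\mathsf c})=O(1/\ell)$, which is condition 2.

Outside $E$, let $i$ be the first coordinate that exceeds its threshold, and define $\hat t$ by $\sigma_{\hat t}=\ell/z_i$. On $E$, set $\hat t=0$. Under $\nu_{c,t}$ with $t>t_c$, the signal coordinate equals $\ell/\sigma_t+O_{\mathbb P}(1)$. With probability tending to one, it exceeds its threshold and no other coordinate does. This gives condition 3. $\square$
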